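# Distributed k-Means within a Factor 4+ε in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euclidean k-means when the number of clusters k may far exceed the memory s of a machine. For every fixed ε > 0, we give a randomized massively parallel algorithm that outputs exactly k centers of cost at most 4+ε times the optimum. It applies to n points in R^d with polynomially bounded integer coordinates, and to any s ≥ poly(d log n). It takes O(log_s n) rounds, which is constant for s = n^{Ω(1)}, and uses total memory (n^{1+ε} + k²/s)·poly(d log n). The best previous ratio in this many rounds was ε^{-O(1/ε)}, with total memory Õ(n^{1+ε}).

## 1 Introduction

The k-means problem asks for k centers that minimize the sum of squared distances from the data points to their nearest centers. If a machine can store somewhat more than k points, one can compress the data onto it and run a sequential algorithm. For larger k, no machine can even hold the answer, and the known guarantees are much weaker.

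Bhaskara and Wijewardena [1] gave the first few-round algorithm for this regime. In O(log_s n) rounds, on Õ(nk/(s·min{k,s})) machines, it finds k·polylog n centers whose cost is within a polylogarithmic factor of the optimum. They also proved an Ω(log_s n) lower bound on the number of rounds. The state of the art is due to Czumaj, Jiang, Jin, Lou and Wang [2], who obtain exactly k centers and ratio ε^{-O(1/ε)} with total memory Õ(n^{1+ε}). We ask whether so few rounds can deliver the small constants known for sequential algorithms.

### 1.1 Our results

**Theorem 1.** *Fix ε > 0. Let U be a set of n points in R^d with integer coordinates of absolute value n^{O(1)}. Let 1 ≤ k < n and poly(d log n) ≤ s ≤ n. There is a randomized algorithm for machines of memory s that runs in O(log_s n) rounds and uses total memory*

$$O(n^{1+\varepsilon}+k^2/s)\cdot \mathrm{poly}(d\log n).$$

*With probability at least 1−1/n, it outputs k centers whose cost is at most 4+ε times that of the best k centers in R^d. The hidden constants depend on ε.*

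For k ≤ √(ns), the rounds and memory match those of [2], up to constants and poly(d log n) factors respectively, while the ratio falls to 4+ε. For larger k we may use more memory than [2]. Whenever k ≥ s·n^ε, we stay within the memory budget of [1], again up to poly(d log n) factors. We do not know whether the term k²/s is necessary. Our constants grow very quickly with 1/ε, and we make no practical claim.

The proof uses a *mixed* objective. A point pays its squared distance to a center that is already fixed, or four times its squared distance to a center that is still to be chosen. There are three steps.

1. We fix most centers of a constant-factor solution, almost without loss in the mixed objective. On the remaining instance we may exceed the budget by a small constant fraction.
2. We reduce R^d to a candidate set whose size is linear in the remaining instance.
3. With so few candidates, the linear relaxation can be solved and rounded in constantly many parallel steps. The factor four in the objective pays for the rounding.

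### 1.2 Related work

Between [1] and [2], Czumaj et al. [3] obtained a constant ratio with (1+μ)k centers in constant rounds. Cohen-Addad, Kuhn and Parsaeian [4] obtained a constant ratio with k centers in O(log log n · log log log n) rounds. Bhore et al. [5] give bi-criteria results for doubling metrics. A ratio of 1+ε is known for perturbation-resilient inputs [6].

Sequentially, the ratio 4+ε was obtained by Charikar et al. [7] and Byrka et al. [8]. We do not claim a new sequential ratio. Our rounding rule, its potential function, and the opening of facilities of high in-degree are adapted from [8]. We give a full analysis of the version used here.

Other ingredients also have precedents.

- Ring sampling is due to Chen [9], and samples of size near-linear in k to Feldman and Langberg [10].
- Means of small samples were used by Inaba, Katoh and Imai [11].
- The comparison of clusterings on stable instances follows Ostrovsky et al. [12]. The dichotomy between stability and spare centers appears in [13].
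- Fixing most centers is used in [2], at a constant-factor loss.

Our main contributions are the two almost lossless reductions in Section 3.

## 2 Notation and preliminaries

In each round, a machine computes locally and then sends and receives at most s words. A word holds a number, and arithmetic is exact. Input and output are distributed. Sorting, prefix sums and replication of records take O(log_s n) rounds, with memory linear in the polynomially bounded amount of data involved [14]. We assume ε ≤ 1/100 and rescale it at the end. A *constant* may depend on ε.

We use the following results as a black box.

**Fact 1** ([2, Theorem 1.1 and the discussion after it]; [3, Section 3.1]). *Take n points in R^{O(log n)} with polynomial aspect ratio, and s ≥ polylog n. With high probability, in O(log_s n) rounds and total memory Õ(n^{1+ε}), one can compute a constant-factor k-means solution with at most k centers and assign each point to a center that is nearest up to a constant factor.*

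**Lemma 1.** *In O(log_s n) rounds and total memory n^{1+ε}poly(d log n), one can compute a positively weighted set P ⊆ U of O(kd log n) points with the following property, with high probability. Every set of at most k centers in the bounding box of U has the same cost on P as on U, up to a factor 1±ε. One also obtains a constant-factor solution for P with at most k centers.*

The proof is in Appendix A. Until Section 5, all costs refer to P, whose weights are w_p. Let OPT_j be the optimal cost with j centers, with OPT_j = ∞ for j ≤ 0. Let OPT = OPT_k > 0. We set d(p,∅) = ∞.

For E ⊆ P, let w(E) be its weight and μ(E) its centroid, and put var(E) = Σ_{p∈E} w_p‖p−μ(E)‖². For every x we have

$$\sum_{p\in E}w_p\|p-x\|^2=\mathrm{var}(E)+w(E)\|\mu(E)-x\|^2,\tag{1}$$

$$\sum_{i,j=1}^m\|x_i-x_j\|^2\le 2m\sum_{i=1}^m\|x_i-x\|^2.\tag{2}$$

Take the nonempty Voronoi cells in P of the solution from Lemma 1, breaking ties by index. Let A be the set of their centroids. The centroids are distinct, since the Voronoi regions are disjoint and convex. Write P_a for the cell with centroid a, n_a for its weight, and a(p) for the centroid of the cell containing p. For a constant C₀ ≥ 2,

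$$\mathrm{OPT}\le \Phi:=\sum_{a\in A}\mathrm{var}(P_a)\le C_0\,\mathrm{OPT}.$$

Put η = ε/(4C₀). The mixed objective is

$$\mathrm{mix}_Z(O)=\sum_p w_p\min\{d(p,Z)^2,\ 4\,d(p,O)^2\}.$$

## 3 Two reductions

### 3.1 Fixing most of the centers

We try every power of two M with 1 ≤ M < 2k. For a set Z ⊆ A, put

$$\lambda=\Phi/M,\qquad \kappa=k-\lfloor M/8\rfloor-|Z|.$$

The constants γ₁, C₁, C_R, C₂ and C below are fixed in Appendix B. Call (M,Z) *admissible* if |A∖Z| ≤ CM and 0 ≤ κ ≤ CM. Call it *good* if, in addition, some O ⊂ R^d satisfies

$$|O|\le\kappa,\qquad \mathrm{mix}_Z(O)\le(4+32\varepsilon)\mathrm{OPT}.\tag{3}$$

The following procedure proposes constantly many sets Z for each M.

If |A| ≤ C₂M+1, propose Z = ∅. Otherwise let Z₀ = {a : var(P_a) ≤ γ₁λ}, and do the following for i = 0,…,8C₁−1.

1. For a ∈ Z_i, let a⁺ be the nearest other member of Z_i. Put D_a = ‖a−a⁺‖ and g_a = n_aD_a².
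2. Call a *exposed* if some u ∈ A∖Z_i has ‖u−a‖² ≤ 0.45D_a².
3. Call an unexposed a *attractive* if g_a ≥ γ₁λ and the points q ∈ P∖P_a with ‖q−a‖² ≤ 0.4D_a² have total weight at least n_a/2.
4. Let R_i consist of the C_R·M unexposed members with the smallest g_a. Obtain Z_{i+1} from Z_i by removing R_i and all exposed or attractive members.
5. For each multiple j of ⌈M/8⌉ in [0,C₁M], mark a uniformly random j-subset of R_i. Propose the set obtained from Z_i by deleting each marked a for which a⁺ is unmarked.

**Lemma 2.** *With probability at least 4/5, some proposed pair (M,Z) is good.*

The proof is in Appendix B. Its idea is that a fixed center which a near-optimal solution would give up can be kept, with a cheaper member of R_i given up in its place.

### 3.2 Finding a linear number of candidates

Fix an admissible pair. We first cap the cost of each point. Let L = 12/η. For p ∈ P_a, define

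$$\pi_p=\begin{cases}d(p,Z)^2,&a\in Z,\\ \min\{d(p,Z)^2,\ 2\|p-a\|^2+2L\lambda/n_a\},&a\notin Z.\end{cases}$$

Then d(p,A)² ≤ π_p ≤ d(p,Z)². Also Π := Σ_p w_pπ_p ≤ C_πΦ, where C_π = 2+2LC. If Π = 0, then Z has zero cost, so we assume Π > 0. Let pen(S) = Σ_p w_p min{π_p, d(p,S)²}.

To *repair* a set S, add to it every a ∈ A∖Z with n_a·d(a,Z∪S)² > Lλ.

**Lemma 3.** *If pen(S) ≤ 5Φ, the repair adds at most ηM centers. Together with Z, the repaired set has cost at most pen(S).*

*Proof.* If a is added, each p ∈ P_a has min{π_p, d(p,S)²} ≥ Lλ/(2n_a) − ‖p−a‖². Its cell therefore contributes at least Lλ/2 − var(P_a) to pen(S). So at most 12Φ/(Lλ) = ηM centers are added. Afterwards, every p has a center within squared distance π_p. ∎

Let ν be the distribution ν(p) = w_pπ_p/Π. The constants t, K₁ and K₂ are fixed in Appendix C.

1. Draw ⌊ηM⌋ independent points X from ν. These will be opened. Put b_p = min{π_p, d(p,X)²}.
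2. Draw K₁M further independent points Y from ν, keeping repetitions.
3. For each draw in Y, take its K₂ nearest draws in Y, itself included (all of Y if there are fewer). Form the mean of every t of them.

Let F consist of these means and A∖Z. Then |F| ≤ KM for a constant K.

**Lemma 4.** *Suppose O satisfies (3). With probability at least 1/2, some O′ ⊆ F with |O′| ≤ κ satisfies*

$$\sum_p w_p\min\{b_p,\ 4d(p,O')^2\}\le \mathrm{mix}_Z(O)+\eta\Phi.\tag{4}$$

The proof is in Appendix C. Consider some points that prefer a center c to X even at four times the price. The one farthest from c is closer to all the others than to X. Such a group is therefore likely to lie in one short list of neighbors.

## 4 Approximation algorithm

### 4.1 The fractional solution

For y ∈ [0,1]^F, define the convex function

$$h(y)=\sum_p w_p\int_0^{b_p}\Big(1-\sum_{i\in F:\ 4\|p-i\|^2\le u}y_i\Big)^{+}du.$$

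Thus p buys one unit of service as cheaply as possible. It may take up to y_i units at price 4‖p−i‖², and any amount at price b_p.

**Lemma 5.** *Suppose O′ is as in Lemma 4. Constantly many projected subgradient steps find y with Σ_i y_i ≤ κ+2ηM and h(y) ≤ mix_Z(O)+2ηΦ.*

*Proof.* Let Δ = ⌈K/η⌉, and require y_i ≥ 1/Δ for all i. We may then restrict the inner sum for p to a fixed list of its Δ nearest candidates without changing h.

Let G_i be the sum of w_pb_p over the points that list i. The restricted function has subgradients whose i-th coordinate is at most G_i in absolute value. Moreover, Σ_i G_i ≤ ΔΠ.

Fix y_i = 1 for the at most ηM indices with G_i > ΔΠ/(ηM). Let the other coordinates range over [1/Δ,1], subject to Σ_i y_i ≤ κ+2ηM. Setting these coordinates to 1 on O′ and to 1/Δ elsewhere is feasible. Its value is at most the left side of (4).

The domain has diameter at most √(KM). Subgradients in the free coordinates have norm at most √(KM)·ΔΠ/(ηM). After T projected subgradient steps, the average iterate has error at most the product of these two bounds divided by √T [15, Theorem 3.2]. This error is KΔΠ/(η√T), which is at most ηΦ for a constant T. ∎

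### 4.2 Rounding

Place ⌈Δy_i⌉ *tokens* at each i ∈ F. Their number T₀ is at most Δ(κ+3ηM). The constants q, J and H are fixed in Appendix D. Repeat the following J times, stopping early if fewer than Δ tokens remain.

1. Each token τ forms a list N(τ) of its Δ nearest tokens, itself included.
2. A token that appears in more than H lists is a *hub*. Open a center at each hub.
3. Toss independent coins with heads probability q. A non-hub has one coin, shared by all lists containing it. A hub has a separate coin for each list containing it.
4. Open a center at each non-hub whose coin shows heads. Remove τ if any of the Δ coins of N(τ) shows heads.

Finally, open a center at every remaining token. Let S′ be the set of centers opened by this process.

**Lemma 6.** *There is a constant M₀ such that the following holds if M ≥ M₀ and h(y) ≤ 5Φ. With probability at least η/12, we have |S′| ≤ κ+7ηM and pen(X∪S′) ≤ h(y)+2ηΦ.*

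The proof is in Appendix D.

### 4.3 The complete algorithm

For each admissible pair proposed in Section 3.1, compute X and F. If M ≥ M₀, compute y and round it to get S′. If M < M₀, then F has constant size. In that case, try all its subsets of size at most κ, and let S′ minimize pen(X∪S′).

Repair X∪S′ and add Z. Among the resulting sets with at most k centers, return the cheapest.

**Theorem 2.** *With probability at least η/30, this algorithm returns at most k centers of cost at most (4+33ε)OPT on P.*

*Proof.* With probability at least (4/5)(1/2)(η/12), some pair is good and the conclusions of Lemmas 4 and 6 (where it applies) hold for it. In either range of M, we then have |X∪S′| ≤ κ+8ηM and

$$\mathrm{pen}(X\cup S')\le(4+32\varepsilon)\mathrm{OPT}+4\eta\Phi\le(4+33\varepsilon)\mathrm{OPT}\le5\Phi.$$

Lemma 3 gives the cost bound. The repaired set exceeds κ by at most 9ηM ≤ M/8 centers, hence by at most ⌊M/8⌋. With Z, the total is at most k. ∎

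## 5 Distributed implementation

We need one operation beyond sorting. A *scan* takes two collections of at most N records, each record having b = O(d) words. Every record of the first collection learns an aggregate of a function of pairs, taken over the second collection. The aggregate is a sum, or a constant number of smallest values with their witnesses.

To perform a scan, cut both collections into blocks of Θ(s/b) records. Replicate the blocks so that each pair of blocks meets on one machine. That machine produces one partial aggregate for each record of its first block. Combine the partial aggregates by sorting and prefix computations. This takes O(log_s n) rounds and total memory (N+N²/s)·poly(d log n).

*Proof of Theorem 1.* Apply Lemma 1, and run the algorithm of Section 4.3 for all O(log n) pairs (M,Z) in parallel. The set P has O(kd log n) points. The sets A, X, Y, F and the set of tokens have size O(k).

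Each run needs constantly many scans, sorts and prefix computations:

- Voronoi cells, distances to sets, the tests in Section 3.1, neighbor lists and costs are computed by scans, followed by sums.
- Centroids, the sets R_i, random subsets and weighted draws are computed by sorting and prefix sums.
- Subgradients, hub counts and coin outcomes are exchanged along lists of constant length, by sorting.
- The projection in Lemma 5 subtracts a common value θ ≥ 0 from the free coordinates and clips them to [1/Δ,1]. Here θ is the least value that meets the budget. It is found by sorting the at most 2|F| breakpoints and taking prefix sums.

This gives the stated bounds on rounds and memory.

Run O(log n) independent copies in parallel and keep the cheapest output. By Theorem 2, it costs at most (4+33ε)OPT on P with high probability. All its centers lie in the convex hull of U, as do optimal centers for U. By Lemma 1, its ratio on U is at most

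$$(4+33\varepsilon)\frac{1+\varepsilon}{1-\varepsilon}\le4+43\varepsilon.$$

Pad the output to k centers and rescale ε. ∎

One more scan assigns every input point to its exact nearest center, if this is wanted. It needs total memory (n+nk/s)·poly(d log n).

## A Proof of Lemma 1

Multiply the points by a shared random sign matrix with O(log n) rows. With high probability, this preserves all pairwise distances within a constant factor, up to scaling [16]. The aspect ratio stays polynomial. Fact 1 now gives a partition into at most k parts.

The variance of a part E equals Σ_{p,q∈E}‖p−q‖²/(2|E|). Hence the cost V₀ of this partition in R^d, with centroids as centers, is within a constant factor of the optimum for U.

Split each part into O(log n) rings around its centroid a. The innermost ring has squared radius V₀/n, and the squared radii double from there. Let ring R have n_R > 0 points and outer radius ρ_R. Then V := Σ_R n_Rρ_R² ≤ 3V₀.

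For a parameter m, draw m_R = ⌈m·n_Rρ_R²/V⌉ independent uniform points from R, each with weight n_R/m_R. Merge repetitions. This gives m+O(k log n) points of total weight n.

Fix a set S of at most k centers, and let c be its cost on U. Then V = O(c), and the sampled cost has expectation c. On R, the function d(·,S)² ranges over an interval of length at most 4ρ_R(d(a,S)+ρ_R). The squared ranges of the weighted summands therefore add up to at most

$$\frac{16V}{m}\sum_R n_R\big(d(a,S)+\rho_R\big)^2\le\frac{16V}{m}(2c+8V)=O(c^2/m).$$

By Hoeffding's inequality, the error exceeds εc/2 with probability at most 2exp(−Ω(m)).

Take a union bound over all sets of at most k centers from a grid of spacing n^{-O(1)} in the bounding box. There are exp(O(kd log n)) such sets, so m = O(kd log n) suffices.

Since U has more than k distinct integer points, every solution costs at least 1/2. For a fine enough grid, rounding centers to it changes both costs by at most εc/10. This proves the guarantee for all S. In particular, the centroids above form a constant-factor solution for P. The sampling needs only sorting and prefix sums. ∎

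## B Proof of Lemma 2

Let M be the least power of two with OPT_{k−M} > (1+ε)OPT. Then M < 2k and OPT_{k−⌊M/2⌋} ≤ (1+ε)OPT. We first find a near-optimal solution that has spare centers and contains most of A.

**Claim 1.** *For an integer constant C₁, there are sets G ⊆ A and O₁ ⊇ G with*

$$|G|\ge k-C_1M,\qquad |O_1|\le k-\lfloor M/2\rfloor,\qquad \mathrm{cost}(O_1)\le(1+2\varepsilon)\mathrm{OPT}.$$

*Proof.* Let O⁻ be an optimal solution with k−⌊M/2⌋ centers. If k ≤ 3M, take G = ∅ and O₁ = O⁻.

Otherwise let O* be an optimal solution with k centers. Its clusters E_c are nonempty, and c = μ(E_c). Let δ_c be the distance from c to the nearest other center of O*.

Call c *cheap* if w(E_c)δ_c² ≤ ε·OPT/M. There are fewer than 3M cheap centers. Indeed, the nearest-neighbor graph has out-degree one and is therefore 3-colorable. Given 3M cheap centers, we could delete M of one color and send their clusters to their neighbors. By (1), this would contradict the choice of M.

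Put γ = ε/(14C₀). Let B be any set of at most k centers with cost at most a constant times OPT. We show that all but O(M) clusters E_c have a Voronoi cell E′ of B with

$$w(E_c\,\triangle\,E')\le\gamma\,w(E_c).\tag{5}$$

Put e_p = (d(p,O*)+d(p,B))², so that Σ_p w_pe_p = O(OPT). The balls of radius δ_c/3 around the centers c are disjoint.

- If the ball of c misses B, then e_p ≥ δ_c²/9 on all of E_c. So only O(M) balls miss B.
- Since |B| ≤ k, no more balls contain two or more points of B than contain none.
- Suppose the ball contains exactly one point of B, with cell E′. Then e_p ≥ δ_c²/9 on E_c△E′. Each point lies in at most two such symmetric differences. So (5) fails for only O(M) of these centers that are not cheap.

Apply this to O⁻ and to the solution whose cells are the P_a. All but O(M) optimal clusters E then satisfy (5) both with a cell E⁻ of O⁻ and with some P_a. Distinct clusters get distinct cells, because γ < 1/2. Let G be the set of these a.

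For such a triple, put I = E⁻∩P_a. Then w(I) ≥ (1−2γ)w(E), and each of the two cells has weight at most 2γw(E) outside I. For any E′ ⊇ I, the Cauchy–Schwarz inequality gives

$$w(I)^2\|\mu(I)-\mu(E')\|^2\le w(E'\setminus I)\,\mathrm{var}(E').$$

Using this for both cells, we get

$$w(E^-)\|\mu(E^-)-a\|^2\le7\gamma\big(\mathrm{var}(E^-)+\mathrm{var}(P_a)\big).$$

Obtain O₁ from O⁻ by replacing the center of each such E⁻ by a. By (1), the cost rises by at most 14γC₀·OPT = ε·OPT. ∎

Set γ₁ = ε²/(C₀C₁) and C_R = ⌈1000·C₀C₁²/ε⌉.

**Claim 2.** *There is a constant C₂ such that, for every tried value of M with |A| > C₂M+1, the procedure is well defined and |A∖Z_i| ≤ C₂M for all i.*

*Proof.* For any x, at most 10 members a ∈ Z_i satisfy ‖x−a‖² ≤ 0.45D_a². Indeed, for m such members, (2) gives (m−1)ΣD_a² ≤ 0.9mΣD_a². In particular, at most 10|A∖Z_i| members are exposed.

If a is unexposed and q ∉ P_a, then

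$$\|q-a\|+\|q-a(q)\|\ge\sqrt{0.45}\,D_a.\tag{6}$$

So each point q witnessing that a is attractive has ‖q−a(q)‖ ≥ D_a/30. Together these points contribute at least g_a/1800 ≥ γ₁λ/1800 to Φ. Each point is a witness at most 10 times. Hence at most 18000M/γ₁ members are attractive.

We conclude that |A∖Z₀| ≤ M/γ₁ and

$$|A\setminus Z_{i+1}|\le11|A\setminus Z_i|+(18000/\gamma_1+C_R)M.$$

Let C₂M be the bound that this recurrence gives after 8C₁ steps. If |A| > C₂M+1, there are enough unexposed members to form each R_i. ∎

Set C = C₂+2C₁+1. If |A| ≤ C₂M+1, then k ≤ |A|+C₁M ≤ CM, and Z = ∅ is good with O = O₁. Assume from now on that |A| is larger.

The next claim is the geometric core of the proof.

**Claim 3.** *Let a ∈ Z_i, Q ⊆ P∖P_a and c ∈ R^d. Put V = n_a‖a−c‖² + Σ_{q∈Q} w_q‖q−c‖². At least one of the following holds:*

*(i) Σ_{q∈Q} w_q‖q−a‖² ≤ 4V;*

*(ii) g_a + 4var(Q) ≤ 4V;*

*(iii) the points q ∈ Q with ‖q−a‖² ≤ 0.4D_a² have total weight at least n_a/2.*

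*Proof.* If Q is empty, (i) holds. Otherwise put W = w(Q), v = var(Q)/W, ℓ = ‖a−μ(Q)‖ and φ = n_a/(n_a+W). Minimizing over c gives

$$V\ge Wv+W\varphi\ell^2=Wv+n_a(1-\varphi)\ell^2.$$

If (i) fails, then 3v < (1−4φ)ℓ². It follows that W > 3n_a and 3(v+ℓ²) < 4(1−φ)ℓ².

If (ii) also fails, then D_a² > 4(1−φ)ℓ². The average of ‖q−a‖² over Q is v+ℓ², so it is below D_a²/3. By Markov's inequality, weight at least W/6 > n_a/2 lies within squared distance 0.4D_a² of a. ∎

**Choosing the stage.** We have |A∖G| ≤ C₁M, and the 8C₁ sets Z_i∖Z_{i+1} are disjoint. Fix an i for which Z_i∖Z_{i+1} has at most M/8 members outside G. Let T = Z_i∖G, and let θ be the largest g_a in R_i. Every a ∈ Z_{i+1} has g_a ≥ θ. All these quantities refer to stage i.

**Opening all of Z_i.** Temporarily move each cell P_a with a ∈ T to the single point a. The total weighted squared displacement is at most C₁Mγ₁λ ≤ ε²OPT. By Minkowski's inequality, O₁ costs at most (1+5ε)OPT on the moved instance.

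Assign the moved instance to its nearest centers in O₁. For c ∈ O₁, let T_c be the members of T assigned to c, and let Q_c be the other points assigned to c. We build a mixed solution O with fixed set Z_i. Each a ∈ T now serves its moved cell at no cost. We call some members of T *debtors*.

- If c ∈ G∩Z_i, it continues to serve Q_c. Every a ∈ T_c is a debtor, and g_a ≤ n_a‖a−c‖².
- If c ∉ G∩Z_i and T_c is empty, put c in O.
- Otherwise let a be the member of T_c nearest to c. Every other a′ ∈ T_c is a debtor, and g_{a′} ≤ n_{a′}‖a′−a‖² ≤ 4n_{a′}‖a′−c‖². Apply Claim 3 to a, Q_c and c. If (i) holds, discard c and serve Q_c from a. If not, put μ(Q_c) in O and make a a debtor.

Let T′ be the set of debtors in Z_{i+1}. There are at most ⌊M/8⌋ other debtors. Each non-debtor in T replaces a discarded center, so

$$|Z_i|+|O|\le k-\lfloor M/2\rfloor+|T'|+\lfloor M/8\rfloor.\tag{7}$$

For each c, consider the new mixed cost of Q_c plus the sum of g_a over T′∩T_c. This is at most four times the old cost of the points assigned to c, with one possible exception. The exception is that only (iii) holds, and the member a nearest to c lies in T′.

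In that case a ∈ Z_{i+1} is neither exposed nor attractive, so g_a < γ₁λ. Since var(Q_c) ≤ V, the excess is at most γ₁λ. On the moved instance we therefore have

$$\mathrm{mix}_{Z_i}(O)+|T'|\theta\le(4+21\varepsilon)\mathrm{OPT}.$$

The function min{d(·,Z_i), 2d(·,O)} is 2-Lipschitz. Moving the points back thus raises the square root of the mixed cost by at most 2ε√OPT. On P we obtain

$$\mathrm{mix}_{Z_i}(O)+|T'|\theta\le(4+30\varepsilon)\mathrm{OPT}.\tag{8}$$

**Paying the debts.** Let j be |T′| rounded down to a multiple of ⌈M/8⌉. Then |T′|−j ≤ ⌊M/8⌋. Consider the set Z proposed for this i and j.

The expected number of marked a with a⁺ also marked is at most C₁²M/C_R. With probability at least 9/10, this number is at most ⌊M/8⌋. Since ⌊M/2⌋ ≥ 4⌊M/8⌋, inequality (7) then gives |O| ≤ κ. Also |A∖Z| ≤ (C₂+C₁)M and κ ≤ C₁M+|A∖Z|. So the pair is admissible.

For each deleted a, send all of P_a to a⁺ ∈ Z. By (1), this costs at most γ₁λ+θ. The total is at most ε²OPT+|T′|θ.

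It remains to handle points q ∉ P_a that were served by a deleted a. Send them to a⁺ as well. By (6),

$$\|q-a^+\|^2\le11\big(\|q-a\|^2+\|q-a(q)\|^2\big).$$

Each member of R_i is marked with probability at most C₁/C_R. The expected cost of these points is therefore at most 66(C₁/C_R)Φ ≤ ε·OPT/10. With probability at least 9/10, it is at most ε·OPT.

When both events occur, (8) gives (3). ∎

## C Proof of Lemma 4

Choose a constant γ > 0 with γ(15+12C+3C_π) ≤ η/2, and put t = ⌈1/γ⌉. We bound the left side of (4) by mix_Z(O) plus nonnegative losses.

Let B_p be the open ball around p of radius d(p,X). By symmetry, a fresh draw is strictly closer to p than all of X with probability at most 1/(⌊ηM⌋+1). Hence E[ν(B_p)] ≤ 1/(ηM).

Call p *crowded* if ν(B_p) > 1/(γηM). This happens with probability at most γ. We let crowded points pay b_p, for an expected loss of at most γΠ. Points with b_p ≤ 4d(p,O)² also pay b_p, at no loss.

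Condition on X, and group the remaining points by their nearest center in O. Fix a nonempty group E, with center c, weight W and cost V = Σ_{p∈E} w_p‖p−c‖². Each p ∈ E has 4‖p−c‖² < b_p. The group thus contributes 4V to mix_Z(O).

**Case 1: W·d(c,A)² ≤ γ²(V+λ).** Let a ∈ A be nearest to c. By Minkowski's inequality,

$$\sum_{p\in E}w_p\|p-a\|^2\le V+3\gamma(V+\lambda).$$

If a ∉ Z, put a in O′. If a ∈ Z, then b_p ≤ ‖p−a‖² already. The loss is at most 12γ(V+λ).

**Case 2: W·d(c,A)² > γ²(V+λ).** For p ∈ E, we have d(c,A) ≤ ‖p−c‖+d(p,A) ≤ 2√π_p. Hence π_p ≥ γ²λ/(4W), and

$$\nu(p)\ge\beta\,\frac{w_p}{W},\qquad\text{where }\beta=\frac{\gamma^2}{4C_\pi M}.$$

We may therefore generate each draw of Y as follows. With probability β, it is *marked* and taken from E proportionally to w. Otherwise it is taken from a residual distribution bounded by 2ν. Choose the constant K₁ so that at least t draws are marked with probability at least 1−γ.

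Consider the first t marked draws, and let p be the one farthest from c. All of them lie within distance 2‖p−c‖ < d(p,X) of p, and so they lie in B_p.

The point p is not crowded. Counting marked and unmarked draws separately, the expected number of draws in B_p is at most K₁(1+2/(γη)). Here we count zero if fewer than t draws are marked. Choose K₂ to be at least this bound divided by γ.

Except with probability 2γ, there are t marked draws and B_p contains at most K₂ draws. The mean f of the first t marked draws then belongs to F, and we put it in O′. By (1), the group pays at most 4V+4W‖f−μ(E)‖².

Given the marks, these t draws are independent samples from E. So the expected loss is at most 4var(E)/t ≤ 4γV. On failure, the points pay b_p, for a further expected loss of at most 2γΣ_{p∈E} w_pπ_p.

**Total.** There are at most κ ≤ CM groups, and each adds at most one center to O′. The quantities 4V sum to at most 5Φ. The total expected loss is thus at most γ(15+12C+3C_π)Φ ≤ ηΦ/2. Markov's inequality completes the proof. ∎

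## D Proof of Lemma 6

Fix a point p, and write d_τ for its distance to token τ. Let b be the minimum of b_p and the squared distance from p to the centers opened so far. Define

$$f_p=\min_{\mathcal S}\ \frac1\Delta\Big(\sum_{\tau\in\mathcal S}4d_\tau^2+(\Delta-|\mathcal S|)\,b\Big),$$

where 𝒮 ranges over sets of at most Δ remaining tokens.

Initially Σ_p w_pf_p ≤ h(y), since y was rounded up. Opening a center cannot increase f_p, and 0 ≤ f_p ≤ π_p always. At the end every remaining token is opened, so pen(X∪S′) ≤ Σ_p w_pf_p.

**Claim 4.** *One iteration increases f_p by at most q²Δ⁴π_p in expectation.*

*Proof.* Consider the state after the hubs are opened. Choose a minimizing set 𝒮 in which every token has 4d_τ² < b. Then 𝒮 contains no hub. Let m = |𝒮| and D = Σ_{τ∈𝒮} d_τ².

Only the coins in the lists N(τ) with τ ∈ 𝒮 can remove members of 𝒮. There are at most Δ² such coins, and they include the coins of 𝒮 itself. If none shows heads, f_p does not increase. Two or more show heads with probability at most q²Δ⁴, which accounts for the claimed error.

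Each of these coins is equally likely to be the only one showing heads. It suffices to show that the changes in these cases have a nonpositive sum.

If the coin belongs to u ∈ 𝒮, the change is at most d_u²−f_p. If it belongs to u ∉ 𝒮, then u is open afterwards. Using the surviving part of 𝒮 bounds the change by

$$\frac1\Delta\sum_{\tau\in\mathcal S\text{ removed}}\big(\min\{b,d_u^2\}-4d_\tau^2\big).$$

So Δ times the sum of the changes is at most

$$\Delta D-m\big(4D+(\Delta-m)b\big)+\sum_{\tau\in\mathcal S}\ \sum_{u\in N(\tau)\setminus\mathcal S}\big(\min\{b,d_u^2\}-4d_\tau^2\big).\tag{9}$$

For each τ, we have |N(τ)∖𝒮| = (Δ−m)+|𝒮∖N(τ)|. Bound Δ−m of its terms by b−4d_τ². Match the remaining tokens u with the tokens τ′ ∈ 𝒮∖N(τ). Since u is listed and τ′ is not, ‖u−τ‖ ≤ ‖τ′−τ‖. Therefore

$$d_u^2-4d_\tau^2\le\big(d_\tau+\|\tau-\tau'\|\big)^2-4d_\tau^2\le\tfrac43\|\tau-\tau'\|^2.$$

The terms containing b now cancel in (9). By (2), what remains is at most

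$$-3\Delta D+\tfrac43\sum_{\tau,\tau'\in\mathcal S}\|\tau-\tau'\|^2\le-3\Delta D+\tfrac83mD\le0.\qquad∎$$

**Choice of constants.** In each iteration, a token is removed with probability ρ = 1−(1−q)^Δ ≥ q. For qΔ ≤ 1, we have q/ρ ≤ 1/Δ+q. Recall that T₀ ≤ Δ(C+3)M. Choose the constants in the following order.

1. Choose ℓ so that e^{−ℓ}T₀ ≤ η²M/24.
2. Choose q ≤ 1/Δ so that qT₀ ≤ ηM and q(ℓ+1)Δ⁴C_π ≤ η. Put J = ⌈ℓ/ρ⌉.
3. Choose H so that JΔT₀/H ≤ ηM.
4. Choose M₀ ≥ Δ/η large enough for the application of Chebyshev's inequality below.

**Cost.** We have Jq² ≤ q(ℓ+1). Claim 4 therefore gives E[pen(X∪S′)] ≤ h(y)+ηΦ. Since h(y) ≤ 5Φ, Markov's inequality shows that pen(X∪S′) ≤ h(y)+2ηΦ with probability at least η/6.

**Hubs and remaining tokens.** Each iteration has at most ΔT₀/H hubs. So hubs account for at most ηM centers in total.

While the process runs, the expected number of tokens shrinks by a factor 1−ρ per iteration. If it stops early, fewer than Δ ≤ ηM tokens remain. Hence more than ηM tokens remain with probability at most e^{−ℓ}T₀/(ηM) ≤ η/24.

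**Centers opened by coins.** In iteration j, let x_j be the number of non-hubs showing heads, and let r_j be the number of removed tokens. Given the past, x_j−(q/ρ)r_j has nonpositive expectation.

The removal of a token depends on Δ coins, each of which affects at most H tokens. So the conditional variance of x_j−(q/ρ)r_j is O(ΔH·T₀) = O(M). After subtracting conditional expectations, these J variables are martingale differences with total variance O(M).

By Chebyshev's inequality, their sum exceeds ηM with probability O(1/M). This is at most η/24 for M ≥ M₀. Outside this event, Σ_j r_j ≤ T₀ gives

$$\sum_jx_j\le\frac q\rho\,T_0+\eta M\le\frac{T_0}{\Delta}+2\eta M\le\kappa+5\eta M.$$

Adding the hubs and the remaining tokens gives |S′| ≤ κ+7ηM. The bounds on cost and size hold together with probability at least η/6−2η/24 = η/12. ∎
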